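\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\title{Quantifier Elimination for Generalized Polyhedral Sets\\ and Its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the calculus of generalized polyhedral convex sets extends in arbitrary locally convex Hausdorff spaces. First, we describe all sets that can be defined from such sets by linear mappings, logical connectives, quantifiers, and closures. Each of them is a finite union of generalized convex polyhedra as soon as it is closed. Second, we prove that no further closed convex set can be admitted to this calculus. A closed convex set is generalized polyhedral if and only if the planar images of its closed affine sections have polyhedral closures. If all its plane sections are polyhedral but the set is not generalized polyhedral, then one of these images has infinitely many vertices. Neither completeness nor metrizability nor an interior point is assumed. It follows that generalized polyhedral cones are the only closed convex cones for which the existence theorem of linear programming, or the Farkas lemma, holds without a qualification condition.
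\end{abstract}

\section{Introduction}

Since the work of Fourier it has been known that a variable can be eliminated from a finite system of linear inequalities. In finite dimensions, therefore, every set described by linear inequalities, connectives, and quantifiers is a Boolean combination of half-spaces. This fact accounts for the piecewise linear structure of optimal value functions, solution maps, and Pareto sets in linear optimization. It also has a converse: Mirkil \cite{Mirkil} and Klee \cite{Klee59} showed that convex polyhedra can be recognized from their low-dimensional projections and sections.

\medskip
In infinite dimensions the role of convex polyhedra is played by the \emph{generalized polyhedral convex sets} of Bonnans and Shapiro \cite{BS}, which are closed affine subspaces cut by finitely many closed half-spaces. Their theory in locally convex spaces was developed in \cite{LY19,LYY,LYen}. Luan, Nam, and Yen \cite{LNY} studied domains, images, sums, compositions, and optimal value functions of generalized polyhedral convex multifunctions. Each of these operations can lead out of the class. They gave sufficient conditions that prevent this, and proved that the optimal value function stays in the class exactly when it is lower semicontinuous. Solution sets of piecewise linear vector optimization problems were treated by separate arguments in \cite{Luan,ZY}.

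Two questions lie behind these works. \emph{Is there one principle that covers all such operations? Are generalized convex polyhedra the largest class of closed convex sets with a piecewise linear calculus?} The present paper answers both affirmatively, in every locally convex Hausdorff space.

\medskip
The first answer is Theorem~\ref{QE}. It gives a normal form for every set defined from generalized polyhedral data, convex or not, with any number of quantifiers. Such a set can fail to be generalized polyhedral only by failing to be closed. The proof is short. It combines Fourier--Motzkin elimination with the coset-covering idea in the Baur--Monk elimination theorem for modules \cite{Baur}.

The second answer, Theorem~\ref{main}, requires most of the work. If a closed convex set is not generalized polyhedral, then one closed affine section followed by one continuous linear mapping into $\R^2$ produces a set whose closure is not polyhedral. Finite-dimensional sections alone cannot detect this, since Klee \cite{Klee60} showed that those of the unit ball of $c_0$ are polytopes. In general, finite-dimensional sections and finite-dimensional images together cannot detect it either (Example~\ref{ex-c00}).

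The closest earlier result is the theorem of Lindenstrauss \cite{Lin} that every infinite-dimensional Banach space has a two-dimensional quotient whose unit ball is not a polygon. We borrow from it the idea of creating vertices one at a time. That argument obtains the required mapping as a limit in the dual space, so it relies on completeness and on the boundedness of the ball. Here the mapping is fixed at the outset and the section is built instead, by means of a self-dual lemma on finite-dimensional polyhedral cones. Characterizations of other kinds are known: one in terms of faces \cite{LYY}, and one by a visibility condition in complete linear metric spaces \cite{BH}.

\medskip
Section 2 collects definitions and known results. Section 3 contains the elimination theorem and its consequences for multifunctions. The converse is proved in Section 4. In Section 5 it is used to show that the basic theorems of generalized linear programming characterize generalized polyhedral convexity.

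\medskip
Throughout, $X$ and $Y$ are real locally convex Hausdorff spaces, and $X^*$ is the topological dual of $X$. Linear mappings and subspaces are continuous or closed only when this is stated. We write $\overline\Omega$ for the closure of $\Omega$, $\ri\Omega$ for the relative interior of a finite-dimensional convex set, and $K^*$ for the cone of continuous linear functionals that are nonnegative on a cone $K$.

\section{Preliminaries}

A set $D\subset X$ is \emph{generalized polyhedral convex} if
$$D=\{x\in L\mid \langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,m\}$$
for a closed affine subspace $L$, some $x_i^*\in X^*$, and some $\alpha_i\in\R$. A finite union of such sets is \emph{generalized polyhedral}. These terms are applied to multifunctions through their graphs. A set of the form $\conv\{u_1,\dots,u_k\}+\cone\{v_1,\dots,v_l\}$ is \emph{finitely generated}.

We use the finite-dimensional theory of polyhedra freely \cite{Rock}, together with the following two theorems.

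\begin{Theorem}[{\cite[Theorem 2.7]{LYen}}]\label{rep}
A nonempty subset of $X$ is generalized polyhedral convex if and only if it equals $P+M$, where $P$ is finitely generated and $M$ is a closed linear subspace.
\end{Theorem}

\begin{Theorem}\label{KM}
Let $n\ge2$.
\begin{enumerate}
\item[\rm(a)] {\rm(Klee \cite{Klee59})} A compact convex subset of $\R^n$ is a polytope if all its two-dimensional orthogonal projections are polytopes.
\item[\rm(b)] {\rm(Mirkil \cite{Mirkil})} A closed convex cone in $\R^n$ is polyhedral if all its linear images in $\R^2$ are closed.
\end{enumerate}
\end{Theorem}

An \emph{algebraic polyhedron} is the empty set or a set $P+M$, where $P$ is finitely generated and $M$ is an arbitrary linear subspace. Every affine subspace is an example. By the Minkowski--Weyl theorem, $D$ is an algebraic polyhedron if and only if
\begin{equation}\label{form}
D=\{x\in N\mid x+M\in Q\},
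\end{equation}
where $M\subset N$ are linear subspaces, $\dim N/M<\infty$, and $Q$ is a convex polyhedron in $N/M$.

\begin{Lemma}\label{basic}
\begin{enumerate}
\item[\rm(a)] Algebraic polyhedra are preserved by finite products, finite intersections, and direct and inverse images under linear mappings.
\item[\rm(b)] The closure of an algebraic polyhedron is generalized polyhedral convex.
\item[\rm(c)] A convex generalized polyhedral set is generalized polyhedral convex.
\item[\rm(d)] A nonempty convex set covered by finitely many affine subspaces lies in one of them.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) For products and direct images use the form $P+M$. For two sets of the form \eqref{form}, the space $(N_1\cap N_2)/(M_1\cap M_2)$ embeds in $N_1/M_1\times N_2/M_2$, and the intersection corresponds to the inverse image of $Q_1\times Q_2$. Similarly, $A^{-1}(N)/A^{-1}(M)$ embeds in $N/M$ for every linear mapping $A$.

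(b) The set $P+\overline M$ is closed by Theorem~\ref{rep}, so it equals $\overline{P+M}$.

(c) (See also \cite{LYY}.) Let $C=\bigcup_i(P_i+M_i)$ be closed and convex. The generating directions of $P_i$ and the vectors of $M_i$ are recession directions of $C$. Hence $C=P+\overline{\sum_iM_i}$, where $P$ is generated by all the points and directions that generate the sets $P_i$.

(d) Otherwise choose, for each of the subspaces $L_i$, a point $x_i\notin L_i$ of the set. The polytope $\conv\{x_i\}$ is then covered by finitely many proper affine subspaces of its affine hull, which is impossible.
\end{proof}

\section{Generalized Polyhedral Sets under First-Order Operations}

In this section we describe all sets that can be built from generalized polyhedral data.

Call a set \emph{definable} if it is obtained from generalized polyhedral convex subsets of locally convex Hausdorff spaces by finitely many of the following operations: union, complement, Cartesian product, direct or inverse image under a continuous linear mapping, and closure. If a further set $C$ may be used as a starting set, we say \emph{definable from $C$}. Existential quantifiers are projections, and universal quantifiers are obtained from them by complementation. Thus any first-order formula built from definable sets and continuous linear mappings describes a definable set.

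A finite Boolean combination of algebraic polyhedra is called \emph{semilinear}. In $\R^n$ this means a finite Boolean combination of half-spaces. A \emph{cell} is a set
\begin{equation}\label{cell}
O\setminus(L_1\cup\dots\cup L_r),\qquad O=\{x\in N\mid x+M\in\ri Q\},
\end{equation}
where $M,N,Q$ are as in \eqref{form}, $r\ge0$, and the $L_i$ are affine subspaces.

\begin{Theorem}\label{QE}
For $\Omega\subset X$ the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $\Omega$ is definable;
\item[\rm(b)] $\Omega$ is semilinear;
\item[\rm(c)] $\Omega$ is a finite union of cells.
\end{enumerate}
The closure of such a set is generalized polyhedral. In particular, a definable set is generalized polyhedral if and only if it is closed, and it is generalized polyhedral convex if and only if it is closed and convex.
\end{Theorem}

\begin{proof}
Cells are clearly semilinear. To prove (b)$\Rightarrow$(c), consider finite unions of sets $D\setminus(L_1\cup\dots\cup L_r)$, with $D$ an algebraic polyhedron and the $L_i$ affine subspaces. By Lemma~\ref{basic}(a), this family is stable under finite unions and intersections. It contains every algebraic polyhedron $\{x\in N\mid\ell_j(x)\le\alpha_j,\ j=1,\dots,m\}$. It also contains the complement of that polyhedron, which is
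$$(X\setminus N)\cup\bigcup_j\big(\{x\in N\mid\ell_j(x)\ge\alpha_j\}\setminus\{x\in N\mid\ell_j(x)=\alpha_j\}\big).$$
So the family contains all semilinear sets. Splitting $Q$ in \eqref{form} into the relative interiors of its faces gives (c).

Next we show that the image of a nonempty cell \eqref{cell} under a linear mapping $A$ is a cell. Let $\bar A\colon N/M\to A(N)/A(M)$ be the induced mapping. Since $\bar A(\ri Q)=\ri\bar A(Q)$, we have
$$A(O)=\{y\in A(N)\mid y+A(M)\in\ri\bar A(Q)\}.$$
Let $H$ be the affine hull of $O$ and put $W=(H-H)\cap\ker A$. If $x\in O$ and $w\in H-H$, then $x+\varepsilon w\in O$ for all small $\varepsilon$. Hence, for $y\in A(O)$, the affine hull of the convex set $O\cap A^{-1}(y)$ is $H\cap A^{-1}(y)$, which is a translate of $W$. By Lemma~\ref{basic}(d), the set $O\cap A^{-1}(y)$ is covered by the $L_i$ exactly when this translate lies in one of them. Therefore
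\begin{equation}\label{image}
A\Big(O\setminus\bigcup_iL_i\Big)=A(O)\setminus\bigcup_{i\,:\,W\subset L_i-L_i}A(H\cap L_i),
\end{equation}
and the right-hand side is a cell.

Now let $x_0$ belong to the cell \eqref{cell}, and let $x$ belong to the corresponding set $D$ in \eqref{form}. The segment $[x_0,x)$ lies in $O$ and meets each $L_i$ at most once. So the closure of the cell is $\overline D$, which is generalized polyhedral convex by Lemma~\ref{basic}(b).

Thus semilinear sets are preserved by direct images and closures. They are preserved by inverse images and products because of Lemma~\ref{basic}(a). This proves (a)$\Rightarrow$(b). The assertions about closed sets follow, using Lemma~\ref{basic}(c).

Finally, a linear subspace $M$ is a locally convex space in the induced topology, and $P+M$ is the image of $P\times M$ under the continuous mapping $X\times M\to X$, $(x,m)\mapsto x+m$. This proves (b)$\Rightarrow$(a).
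\end{proof}

\begin{Remark}
The subspaces $M$ produced by the proof arise from those of the data, and from the ambient spaces, by products, intersections, closures, and direct and inverse images under the mappings used. If these finitely many subspaces are closed, the resulting set is a Boolean combination of generalized polyhedral convex sets. For the domain of a generalized polyhedral convex multifunction there is only one subspace to check. The hypothesis of \cite[Theorem 3.1]{LNY} serves to make it closed.
\end{Remark}

Call a multifunction semilinear if its graph is semilinear, and an extended-real-valued function semilinear if its epigraph is.

\begin{Corollary}\label{multi}
Domains, ranges, sums, and compositions of semilinear multifunctions are semilinear. Let $F\colon X\rightrightarrows Y$, $\varphi\colon X\times Y\to[-\infty,\infty]$, and the ordering cone $\Theta\subset Y$ be semilinear. Then so are the functions
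$$\mu(x)=\inf_{y\in F(x)}\varphi(x,y),\qquad\nu(x)=\sup_{y\in F(x)}\varphi(x,y),$$
the solution map $S(x)=\{y\in F(x)\mid\varphi(x,y)=\mu(x)\}$, and the map that assigns to $x$ the efficient points of $F(x)$ with respect to $\Theta$. Each of these objects is generalized polyhedral if and only if it is closed.

Moreover, $X$ is a finite union of semilinear sets on each of which $\mu$ is affine or identically $\pm\infty$. If $\mu$ is lower semicontinuous and $\inf\mu$ is finite, then this infimum is attained.
\end{Corollary}

\begin{proof}
All these objects are given by first-order formulas, so Theorem~\ref{QE} applies. For instance,
\begin{align*}
(x,\lambda)\in\epi\mu&\iff\forall\lambda'>\lambda\ \exists y\ \big[y\in F(x)\text{ and }(x,y,\lambda')\in\epi\varphi\big],\\
(x,\lambda)\in\epi\nu&\iff\forall y\ \big[y\in F(x)\Rightarrow(x,y,\lambda)\in\epi\varphi\big],\\
y\in S(x)&\iff y\in F(x)\text{ and }\forall\lambda\ \big[(x,\lambda)\in\epi\mu\Rightarrow(x,y,\lambda)\in\epi\varphi\big].
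\end{align*}
A point $y\in F(x)$ is efficient if every $y'\in F(x)$ with $y-y'\in\Theta$ satisfies $y'-y\in\Theta$.

The sets where $\mu=\pm\infty$ and the graph of the finite part of $\mu$ are also definable. The projection onto $X$ is injective on each cell of this graph. This forces $W=\{0\}$ in the proof of \eqref{image}, so the cell lies in the graph of an affine function. If $\epi\mu$ is closed, it is generalized polyhedral. Its projection onto $\R$ is then a finite union of closed intervals, which proves the last assertion.
\end{proof}

These operations can be nested, so the corollary covers optimistic and pessimistic multilevel programs and minimax problems of any depth.

\medskip
Pareto sets are described in \cite{Luan} by \emph{semi-closed} generalized convex polyhedra, in which some of the inequalities are strict. \emph{Can these sets replace cells in Theorem~\ref{QE}?} They cannot, even when all the subspaces involved are closed.

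\begin{Example}
Let $H$ be a closed hyperplane through the origin of $\ell^2$, let $e\notin H$, and let $L\subset H$ be a closed subspace of infinite codimension. The efficient set of $H\cup(L-e)$ with respect to $\Theta=\R_+e$ is $(H\setminus L)\cup(L-e)$. Suppose that it is a finite union of semi-closed generalized convex polyhedra. Then so is $H\setminus L$. The pieces whose affine hulls have finite codimension are invariant under a common finite-codimensional subspace $M\subset H$. None of them meets $M$, because none contains the origin. So $M$ is covered by finitely many affine subspaces of infinite codimension, contrary to Lemma~\ref{basic}(d).
\end{Example}

\section{Planar Images of Sections of Closed Convex Sets}

We now show that the preceding calculus admits no other closed convex set. A point of a convex set $S\subset\R^2$ is a \emph{vertex} if two linearly independent linear functionals attain their minimum over $S$ at that point.

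\begin{Theorem}\label{main}
For a closed convex set $C\subset X$ the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $C$ is generalized polyhedral convex;
\item[\rm(b)] every subset of $\R^2$ definable from $C$ is semilinear;
\item[\rm(c)] $\overline{A(C\cap L)}$ is polyhedral for every closed affine subspace $L\subset X$ and every continuous linear mapping $A\colon X\to\R^2$.
\end{enumerate}
Moreover, if {\rm(a)} fails and all sections of $C$ by two-dimensional affine subspaces are polyhedral, then $L$ and $A$ can be chosen so that $A(C\cap L)$ has infinitely many vertices.
\end{Theorem}

The proof is prepared by three lemmas and a proposition. In them, $K\subset Y$ is a closed convex cone such that $K\cap(-K)=\{0\}$ and $K\cap G$ is polyhedral for every finite-dimensional subspace $G$. A linear functional on a subspace $G$ is \emph{positive} if it is nonnegative on $K\cap G$. It is \emph{strictly positive} if its values on $(K\cap G)\setminus\{0\}$ are all greater than zero. A subspace $Z\subset Y$ is \emph{large} if it has countably infinite dimension and is spanned by $K\cap Z$.

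\begin{Lemma}\label{tools}
Let $Z$ be large and let $G\subset Z$ be finite-dimensional.
\begin{enumerate}
\item[\rm(a)] If a linear functional $\ell$ on $Z$ takes both signs on $K\cap Z$, then $\ker\ell$ is large.
\item[\rm(b)] A positive (resp., strictly positive) functional on $G$ has a positive (resp., strictly positive) linear extension to $Z$.
\item[\rm(c)] A strictly positive functional on $G$ is the restriction of an element of $K^*$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Choose $k_\pm\in K\cap Z$ with $\ell(k_\pm)=\pm1$, and let $N=\spn(K\cap\ker\ell)$. Then $k_++k_-\in N$. For each $k\in K\cap Z$, one of the vectors $k+|\ell(k)|k_\pm$ lies in $N$. Hence $Z=N+\R k_+$, and so $N=\ker\ell$.

(b) Let $G'\supset G$ be finite-dimensional. Since $K\cap G'$ is polyhedral, the Farkas lemma shows that restriction maps the cone of positive functionals on $G'$ onto the corresponding cone on $G$. It therefore maps the interior of the first cone onto the interior of the second. These interiors consist of the strictly positive functionals. Now exhaust $Z$ by an increasing sequence of finite-dimensional subspaces.

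(c) The restrictions to $G$ of the elements of $K^*$ form a convex cone. Its dual cone is $K\cap G$, because $K$ is closed. So it is dense in the cone of positive functionals on $G$ and, being convex, contains the interior of that cone.
\end{proof}

Put $V=\R^3$, and let $I$ be the identity of $V$.

\begin{Definition}
A \emph{system} $(G,Q,E,T)$ consists of a vector space $G$, a convex cone $Q\subset G$, a finite-dimensional subspace $E\subset G$, and a linear mapping $T\colon G\to V$ with $T(E)=V$. A \emph{hinge} of the system is a quadruple $(\sigma,\tau,y,q)$ of linear mappings $\sigma\colon V\to G$, $\tau\colon G\to V$ and nonzero elements $y\in V$, $q\in V^*$ such that
\begin{enumerate}
\item[(H1)] $T\sigma=I$, \ $\tau=T$ on $E$, \ $\tau\sigma=0$, \ and $q(y)=0$;
\item[(H2)] $\sigma y'\in Q$ for all $y'$ near $y$, and $q'\tau\ge0$ on $Q$ for all $q'$ near $q$.
\end{enumerate}
\end{Definition}

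The section to be constructed will contain $E$. A hinge marks a place where its image can still be given a corner. Adding $\sigma y$ to $E$ puts $y$ into the image, while imposing the equation $q'\tau=q'T$ on the section makes $q'$ nonnegative on the image. This uses up the hinge. The next lemma, which is the key step, shows that a hinge can first be split into two that do not interfere.

\begin{Lemma}\label{split}
Let $(G,Q,E,T)$ be a system in which $17\le\dim G<\infty$, $\dim E=3$, and $Q$ is a pointed polyhedral cone with nonempty interior. If it has a hinge, then it has two hinges $(\sigma_i,\tau_i,y_i,q_i)$, $i=1,2$, such that
\begin{equation}\label{indep}
\tau_1\sigma_2=\tau_2\sigma_1=I.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\iota\colon V\to E$ be the inverse of $T|_E$. The condition $\tau=T$ on $E$ then reads $\tau\iota=I$. Let $(\sigma,\tau,y,q)$ be a hinge.

\emph{Step 1: reduction by duality.} Consider the dual system $(G^*,Q^*,T^*(V^*),\iota^*)$, with $V^*$ in place of $V$. It satisfies the same assumptions. The correspondence $(\sigma,\tau,y,q)\mapsto(\tau^*,\sigma^*,q,y)$ is a bijection between the hinges of the two systems, and it preserves \eqref{indep}.

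Let $U$ be an open neighborhood of $q$ such that $q'\tau\in Q^*$ for all $q'\in U$, and put $F=Q\cap\ker\tau$. If $k\in Q$ and $q\tau k=0$, then $\tau k=0$, because $U$ is open. So $F$ is a face of $Q$. It contains $\sigma y'$ for all $y'$ near $y$. Hence $y\in\inte T(F)$ and $\sigma(V)\subset\spn F$.

The corresponding face in the dual system is $Q^*\cap\ker\sigma^*$. It contains $Q^*\cap F^\perp$, which has dimension $\dim G-\dim F$. One of the two faces therefore has dimension at least $9$. Passing to the dual system if necessary, we may assume that $\dim F\ge9$.

\emph{Step 2: choice of three faces.} Choose $\bar y\in T(F)$ close to $y$ and outside $T(\spn H)$ for every face $H$ of $F$ with $T(\spn H)\ne V$. If $\bar y$ is close enough to $y$, there is a nonzero $\bar q\in U$ with $\bar q(\bar y)=0$.

The polyhedron $F\cap T^{-1}(\bar y)$ contains no line, so it has an extreme point $b$. Let $F_0$ be the face of $F$ with $b\in\ri F_0$, and let $S_0=\spn F_0$. The mapping $T|_{S_0}$ is onto $V$ by the choice of $\bar y$. It is injective because $b$ is extreme. Denote its inverse by $\sigma_0$. Then $b=\sigma_0\bar y$ and $\bar y\in\inte T(F_0)$.

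We claim that $F$ has two six-dimensional faces $F_1,F_2\supset F_0$ whose spans $S_1,S_2$ satisfy
\begin{equation}\label{meet}
S_1\cap S_2=S_0.
\end{equation}
The faces of $F$ containing $F_0$ correspond to the faces of the image $R$ of $F$ in $(\spn F)/S_0$. This is a pointed polyhedral cone of dimension at least $6$. Choose a three-dimensional face $R_1$ of $R$. Suppose that $R'$ is a face with $\dim R'<3$ and $\spn R'\cap\spn R_1=\{0\}$. The faces of dimension $\dim R'+1$ that contain $R'$ span the whole space. So one of them is not contained in $\spn R'+\spn R_1$, and its span again meets $\spn R_1$ trivially. Three such steps, starting from $R'=\{0\}$, prove the claim.

From now on $\{i,j\}=\{1,2\}$. Since $\bar y\in\inte T(F_i)=T(\ri F_i)$, there is $b_i\in\ri F_i$ with $Tb_i=\bar y$. By \eqref{meet}, $b_j\notin F_i$. So we can choose $\gamma_i\in Q^*$ such that
$$Q\cap\ker\gamma_i=F_i,\qquad\gamma_i(b_j)=1.$$

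\emph{Step 3: the elements $y_i$ and $q_i$.} Take coordinates in $V$ in which $\bar y=(1,0,0)$ and $\bar q(v)=v_3$. For $s>0$ put
$$y_1=\bar y,\qquad q_1=\bar q,\qquad y_2=(1,s,s^2),\qquad q_2(v)=v_3-2sv_2+s^2v_1.$$
Then $q_i(y_i)=0$ and $q_i(y_j)=s^2$. Fix $s$ so small that, for $i=1,2$,
\begin{equation}\label{small}
b_i+\sigma_0(y_i-\bar y)\in\ri F_i,\qquad q_i-s^2\gamma_i\iota\in U.
\end{equation}
Define $g_i=(q_i-s^2\gamma_i\iota)\tau+s^2\gamma_i$. Both summands lie in $Q^*$, and the first vanishes on $\spn F$. Hence
\begin{equation}\label{g}
g_i\in Q^*,\qquad Q\cap\ker g_i=F_i,\qquad g_i\iota=q_i,\qquad g_i=s^2\gamma_i\ \text{ on }\spn F.
\end{equation}

\emph{Step 4: the mappings $\sigma_j$.} The space $N_j=S_j\cap\ker T$ is three-dimensional. It contains $b_j-b$, and $\gamma_i(b_j-b)=1$. Let $\rho_j\colon V\to N_j$ be an isomorphism that sends $y_j$ to $b_j-b$ and maps $\ker q_i$ onto $N_j\cap\ker\gamma_i$. Then $s^2\gamma_i\rho_j=q_i$. Put $\sigma_j=\sigma_0+\rho_j$. Since $\gamma_i$ vanishes on $S_0$, we have
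\begin{equation}\label{sig}
\sigma_j(V)\subset S_j,\qquad T\sigma_j=I,\qquad g_i\sigma_j=q_i.
\end{equation}
By \eqref{small}, $\sigma_jy_j=b_j+\sigma_0(y_j-\bar y)$ lies in $\ri F_j$. So $\sigma_jy'\in Q$ for all $y'$ near $y_j$.

\emph{Step 5: the mappings $\tau_i$.} If $\sigma_jv\in S_i$, then $\rho_jv\in S_i\cap S_j\cap\ker T=\{0\}$ by \eqref{meet}, so $v=0$. Also $E\cap\spn F=\{0\}$, because $\tau$ is injective on $E$ and vanishes on $F$. Thus the sum $S_i\oplus\sigma_j(V)\oplus E$ is direct.

Define $\tau_i$ to be $0$ on the first summand and $T$ on the other two. By \eqref{g} and \eqref{sig}, $q_i\tau_i=g_i$ on the sum. As $q_i\ne0$, we can extend $\tau_i$ to $G$ so that this identity still holds. Now (H1) and \eqref{indep} are satisfied.

Every functional $q'\tau_i$ vanishes on $F_i$. If $q'$ is near $q_i$, then $q'\tau_i$ is near $g_i$, so it takes positive values on the finitely many generators of $Q$ outside $F_i$. This completes the verification of (H2).
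\end{proof}

\begin{Lemma}\label{split2}
Let $Z$ be large, and let $(Z,K\cap Z,E,T)$ be a system with $K\cap\ker T=\{0\}$.
\begin{enumerate}
\item[\rm(a)] Let $G$ be finite-dimensional with $E\subset G\subset Z$. Every hinge of $(G,K\cap G,E,T|_G)$ becomes a hinge of $(Z,K\cap Z,E,T)$ after a suitable extension of $\tau$.
\item[\rm(b)] If $(Z,K\cap Z,E,T)$ has a hinge, then it has two hinges satisfying \eqref{indep}.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Since $q\ne0$, there is a basis $q^1,q^2,q^3$ of $V^*$, as close to $q$ as we wish, whose arithmetic mean is $q$. Extend the positive functionals $q^l\tau$ to $Z$ by Lemma~\ref{tools}(b). This defines an extension of $\tau$. Condition (H2) holds because every $q'$ near $q$ is a positive combination of the $q^l$.

(b) Let $(\sigma,\tau,y,q)$ be a hinge. Choose a finite-dimensional subspace $G\subset Z$, spanned by $K\cap G$, such that $G\supset E+\sigma(V)$ and $\dim G\ge\dim E+14$. Let $M=E\cap\ker T$, and let $\pi\colon G\to G/M$ be the quotient mapping. Then $\dim G/M\ge17$ and $\dim\pi(E)=3$.

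The polyhedral cone $\pi(K\cap G)$ has nonempty interior. It is pointed: if $k,k'\in K\cap G$ and $k+k'\in M$, then $k+k'\in K\cap\ker T=\{0\}$, so $k=k'=0$. Both $T$ and $\tau$ vanish on $M$, so the system and its hinge descend to $G/M$. Lemma~\ref{split} gives two hinges $(\bar\sigma_i,\bar\tau_i,y_i,q_i)$ of the quotient system that satisfy \eqref{indep}.

Choose a basis of $V$ close to $y_i$ with mean $y_i$, and lift the images of its elements under $\bar\sigma_i$ to $K\cap G$. This defines $\sigma_i\colon V\to G$ such that $\pi\sigma_i=\bar\sigma_i$ and $\sigma_iy'\in K$ for $y'$ near $y_i$. The quadruples $(\sigma_i,\bar\tau_i\pi,y_i,q_i)$ are hinges on $G$ satisfying \eqref{indep}. It remains to apply (a).
\end{proof}

\begin{Proposition}\label{cone}
Suppose that $\spn K$ is infinite-dimensional, and let $t\in K^*$ be not identically zero on $K$. Then there exist a continuous linear mapping $T\colon Y\to\R^3$ with first coordinate $t$, a closed subspace $\widehat L\subset Y$, points $p_n\in K\cap\widehat L$ with $t(p_n)>0$, and linearly independent pairs $r_n,r_n'\in V^*$, $n\ge1$, such that
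\begin{enumerate}
\item[\rm(i)] $r_nT$ and $r_n'T$ are nonnegative on $K\cap\widehat L$ and vanish at $p_n$;
\item[\rm(ii)] $r_mTp_n>0$ whenever $m<n$.
\end{enumerate}
\end{Proposition}

\begin{proof}
\emph{Step 1: the initial system.} Choose a large subspace $Z$ on which $t\ne0$. Lemma~\ref{tools}(b), with $G=\{0\}$, gives a strictly positive functional $u$ on $Z$. If $t/u$ is constant on $(K\cap Z)\setminus\{0\}$, put $Z_0=Z$. Otherwise take $\lambda$ strictly between two values of $t/u$, and put $Z_0=Z\cap\ker(t-\lambda u)$. In both cases $Z_0$ is large and $t$ is strictly positive on $Z_0$.

Let $G\subset Z_0$ be a six-dimensional subspace spanned by $K\cap G$. Let $F$ be a three-dimensional face of $K\cap G$, and take $p\in\ri F$ with $t(p)=1$. By the Hahn--Banach theorem there are $a,h\in Y^*$ vanishing at $p$ such that $T=(t,a,h)$ maps $\spn F$ bijectively onto $V$. The mapping $T$ will not be changed again.

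Let $\sigma$ be the inverse of $T|_{\spn F}$. Let $\tau\colon G\to V$ be a linear mapping with kernel $\spn F$ whose third coordinate is a positive functional that vanishes on $K\cap G$ exactly along $F$. Put $y=(1,0,0)$, $q(v)=v_3$, and $E_0=\{x\in G\mid\tau x=Tx\}$. Since $T-\tau$ is bijective on $\spn F$, the space $E_0$ is a complement of $\spn F$ in $G$. Hence $T(E_0)=\tau(E_0)=V$. Conditions (H1) and (H2) hold on $G$, the latter as in Step 5 of Lemma~\ref{split}. By Lemma~\ref{split2}(a), the system $(Z_0,K\cap Z_0,E_0,T)$ has a hinge.

\emph{Step 2: the inductive statement.} We construct large subspaces $Z_0\supset Z_1\supset\cdots$, finite-dimensional subspaces $E_0\subset E_1\subset\cdots$ with $E_n\subset Z_n$, and elements $p_n,r_n,r_n'$. Writing $\mathcal R_n=\{r_m,r_m'\mid1\le m\le n\}$, we require for $n\ge1$ that:
\begin{enumerate}
\item[(1)] the system $(Z_n,K\cap Z_n,E_n,T)$ has a hinge;
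\item[(2)] $p_n$ is a nonzero element of $K\cap E_n$, $r_nTp_n=r_n'Tp_n=0$, and $r_mTp_n>0$ for $m<n$;
\item[(3)] $rT\ge0$ on $K\cap Z_n$ for every $r\in\mathcal R_n$;
\item[(4)] for every $r\in\mathcal R_n$, the functional $rT+t/n$ agrees on $Z_n$ with an element of $K^*$.
\end{enumerate}

\emph{Step 3: a new corner.} Suppose that stage $n-1$ is complete. Lemma~\ref{split2}(b) gives two hinges $(\sigma_i,\tau_i,y_i,q_i)$ on $Z_{n-1}$ that satisfy \eqref{indep}. Put
$$p_n=\sigma_1y_1,\qquad E_n=E_{n-1}+\R p_n.$$
Choose linearly independent $r_n,r_n'\in V^*$ that vanish at $y_1$ and are so close to $q_1$ that $r_n\tau_1$ and $r_n'\tau_1$ are positive. The point $Tp_n=y_1$ is interior to $T(K\cap Z_{n-1})$. For $m<n$, the nonzero functional $r_m$ is nonnegative on this set, so $r_mTp_n>0$. This proves (2).

Consider the functionals $\ell=r_n(\tau_1-T)$ and $\ell'=r_n'(\tau_1-T)$ on $Z_{n-1}$. For $y'$ near $y_1$, the point $\sigma_1y'$ lies in $K$ and
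$$(\ell,\ell')(\sigma_1y')=-\big(r_n(y'),r_n'(y')\big).$$
These values fill a neighborhood of the origin of $\R^2$. Two applications of Lemma~\ref{tools}(a) show that $Z'=\ker\ell\cap\ker\ell'$ is large.

The space $Z'$ contains $E_{n-1}$ and $p_n$. It contains $\sigma_2(V)$ because $\tau_1\sigma_2=I=T\sigma_2$. Since $\tau_2p_n=\tau_2\sigma_1y_1=y_1=Tp_n$, the second hinge restricts to a hinge of $(Z',K\cap Z',E_n,T)$. On $Z'$ we have $r_nT=r_n\tau_1$ and $r_n'T=r_n'\tau_1$. So (1) and (3) hold for $Z'$, and for every large subspace of $Z'$ that contains $N=E_n+\sigma_2(V)$.

\emph{Step 4: passage to continuous functionals.} The mapping $\tau_1$ need not be continuous, so (3) need not survive taking closures. This is the reason for (4).

Fix $r\in\mathcal R_n$. Choose $k_+,k_-\in K\cap Z'$ linearly independent modulo $N$, and put $G=N+\R k_++\R k_-$. Define a linear functional $\psi$ on $G$ by $\psi|_N=0$ and $\psi(k_\pm)=\pm1$. The functional $rT+t/n$ is strictly positive on $G$. Hence so is $rT+t/n+\varepsilon\psi$ for a small $\varepsilon>0$. By Lemma~\ref{tools}(c), the latter is the restriction of some $f\in K^*$.

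The functional $f-rT-t/n$ vanishes on $N$ and takes both signs on $K\cap Z'$. Replace $Z'$ by its intersection with the kernel of this functional. The new space is large and contains $N$. Doing this successively for all $r\in\mathcal R_n$, we obtain a space $Z_n$ satisfying (1)--(4).

\emph{Step 5: the section.} Let $\widehat L$ be the closure of $\bigcup_mE_m$. Every $E_m$ lies in every $Z_n$. By (4) and continuity, $rT+t/n\ge0$ on $K\cap\widehat L$ for all $r\in\mathcal R_n$. Letting $n\to\infty$ with $r$ fixed, and using (2), we obtain (i) and (ii). Finally, $t(p_n)>0$ because $t$ is strictly positive on $Z_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) follow from Theorem~\ref{QE}. If (c) holds, then all plane sections of $C$ are polyhedral, since $A$ can be chosen injective on a given plane. A set with infinitely many vertices does not have a polyhedral closure. So it suffices to prove the last assertion of the theorem.

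Assume that (a) fails and that all plane sections of $C$ are polyhedral. We first check that every finite-dimensional section $D$ of $C$ is polyhedral. We may regard $D$ as a subset of $\R^n$, $n\ge2$, with $0\in\inte D$. Its polar $D^\circ$ is compact. The orthogonal projection of $D^\circ$ onto a two-dimensional subspace $\Pi$ is the polar in $\Pi$ of $D\cap\Pi$, hence a polytope. By Theorem~\ref{KM}(a), $D^\circ$ is a polytope, and so $D$ is polyhedral.

Let $M$ be the lineality space of $C$, which is closed, and let $\pi\colon X\to X/M$ be the quotient mapping. The convex set $\pi(C)$ is closed, contains no line, and has polyhedral finite-dimensional sections. It is infinite-dimensional, since otherwise (a) would hold by Theorem~\ref{rep}. If $L$ and $A$ have the required property for $\pi(C)$, then $\pi^{-1}(L)$ and $A\pi$ have it for $C$. We may therefore assume that $C$ is infinite-dimensional and contains no line.

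In $Y=\R\times X$ consider the cone
$$K=\{(\lambda,\lambda x)\mid\lambda>0,\ x\in C\}\cup\big(\{0\}\times0^+C\big),$$
where $0^+C$ is the recession cone of $C$. By the separation theorem, $K$ is the set of all $(\lambda,x)$ such that $\lambda\ge0$ and $\langle x^*,x\rangle\le\lambda\alpha$ whenever $x^*\in X^*$ is bounded above by $\alpha$ on $C$. So $K$ is closed and convex. It is pointed because $C$ contains no line. If $X_0\subset X$ is a finite-dimensional subspace that meets $C$, then $K\cap(\R\times X_0)$ is the closed cone over the polyhedron $C\cap X_0$. Hence all finite-dimensional sections of $K$ are polyhedral.

Apply Proposition~\ref{cone} with $t(\lambda,x)=\lambda$. Put $L=\{x\mid(1,x)\in\widehat L\}$. Write $T(1,x)=(1,Ax+c)$, where $A\colon X\to\R^2$ is continuous and linear, and write $p_n/t(p_n)=(1,x_n)$. Then $x_n\in C\cap L$. By (i), the affine functions $w\mapsto r_n(1,w+c)$ and $w\mapsto r_n'(1,w+c)$ are nonnegative on $A(C\cap L)$ and vanish at $Ax_n$. They are linearly independent and have a common zero, so their linear parts are independent. Thus $Ax_n$ is a vertex of $A(C\cap L)$. By (ii), these vertices are pairwise distinct.
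\end{proof}

\begin{Remark}
A planar convex set has at most countably many vertices. Hence the set $A(C\cap L)$ constructed above is not semialgebraic, and is not definable in any o-minimal expansion of the real field \cite{vdD}. This applies, for example, to the unit ball of every infinite-dimensional polyhedral normed space.
\end{Remark}

\emph{Is it enough in Theorem~\ref{main}{\rm(c)} to use subspaces $L$ of finite dimension or finite codimension?} The following example shows that it is not.

\begin{Example}\label{ex-c00}
Let $X$ be the space of finitely supported sequences with the $\ell^2$ norm, and let $C=\{x\in X\mid\sum_n|x_n|\le1\}$. This closed convex set is bounded and infinite-dimensional, so it is not generalized polyhedral convex. Its finite-dimensional sections are polytopes.

If $B\colon X\to\R^d$ is continuous and linear, then $B(C)=\conv\{\pm Be_n\}$ and $Be_n\to0$. The convex hull of finitely many of the points $\pm Be_n$ is a neighborhood of the origin in $B(X)$, so it contains all but finitely many of the others. Thus $B(C)$ is a polytope. Appending the equations of $L$ to $A$, we see that $A(C\cap L)$ is a polytope whenever $L$ has finite codimension.
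\end{Example}

\section{Converse Theorems in Generalized Linear Programming}

This section shows that several known sufficient conditions of generalized polyhedral type are also necessary. We begin with a converse to the results of \cite[Section 4]{LNY} on optimal value functions. One real parameter and a linear objective are enough.

\begin{Theorem}
A multifunction $F\colon X\rightrightarrows Y$ with closed convex graph is generalized polyhedral convex if and only if, for every closed affine subspace $L\subset X\times Y$ and all $a,h\in(X\times Y)^*$, the function
$$\mu(s)=\inf\{h(x,y)\mid y\in F(x),\ (x,y)\in L,\ a(x,y)=s\},\qquad s\in\R,$$
has a polyhedral convex epigraph.
\end{Theorem}

\begin{proof}
Put $S=(a,h)(\gph F\cap L)$ and $e=(0,1)$. If $F$ is generalized polyhedral convex, then $S$ is polyhedral by Lemma~\ref{basic}(a), and $\epi\mu=S+\R_+e$.

In general, $\overline{\epi\mu}=\overline{S+\R_+e}$. The stated condition, applied to $h$ and $-h$, makes both sets $\overline{S\pm\R_+e}$ polyhedral. Their intersection is $\overline S$, because every closed half-plane containing $S$ contains one of them. Theorem~\ref{main} now applies to $\gph F$.
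\end{proof}

The next theorem concerns the existence theorem of linear programming and the Farkas lemma. In finite dimensions, the equivalence of (a), (c), and (d) goes back to \cite{Mirkil}. The implication (a)$\Rightarrow$(b) is contained in \cite{LY19}.

\begin{Theorem}\label{LP}
Let $K\subset X$ be a closed convex cone and let $X_K=\overline{K-K}$. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] $K$ is generalized polyhedral convex;
\item[\rm(b)] for every $x^*\in X^*$ and every closed affine subspace $L$, the infimum of $x^*$ over $K\cap L$ is attained whenever it is finite;
\item[\rm(c)] $K+M$ is closed for every closed linear subspace $M\subset X_K$;
\item[\rm(d)] for every closed linear subspace $M\subset X_K$, each continuous linear functional on $M$ that is nonnegative on $K\cap M$ extends to an element of $K^*$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We may assume that $X=X_K$. If (a) holds, then $K=\{x\mid\langle x_i^*,x\rangle\ge0,\ i=1,\dots,m\}$ for some $x_i^*\in X^*$. Assertion (b) follows from Lemma~\ref{basic}(a). The set $K+M$ is the inverse image of a polyhedral cone under $(x_1^*,\dots,x_m^*)$, which gives (c). By the Farkas lemma for finitely many inequalities, a functional as in (d) is a nonnegative combination of the restrictions $x_i^*|_M$. This gives (d).

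We next show that each of (b) and (c) implies the following property:
\begin{equation}\label{closed}
A(K\cap N)\text{ is closed for all closed linear }N\subset X\text{ and continuous linear }A\colon X\to\R^2.
\end{equation}
Suppose that $S=A(K\cap N)$ is not closed. Take $v\in\overline S\setminus S$ and $w\in\ri S$. The line $\Lambda$ through $v$ and $w$ meets $S$ in an interval that has $v$ as an excluded endpoint. So (b) fails for $L=N\cap A^{-1}(\Lambda)$ and a suitable functional. If (c) holds, put $M=N\cap\ker A$. Then $(K\cap N)+M=(K+M)\cap N$ is closed. Since $N/M$ is isomorphic to $A(N)$, we again obtain \eqref{closed}.

Assume \eqref{closed}, and let $T\colon X\to\R^3$ be continuous and linear. For every linear $B\colon\R^3\to\R^2$, the set $BT(K\cap N)$ is closed, and hence equals $B\big(\overline{T(K\cap N)}\big)$. By Theorem~\ref{KM}(b), the cone $\overline{T(K\cap N)}$ is polyhedral.

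Now let $L$ be a closed affine subspace and let $A\colon X\to\R^2$ be continuous and linear. If $0\in L$, then $\overline{A(K\cap L)}$ is a closed convex cone in the plane, so it is polyhedral. If $0\notin L$, choose $t\in X^*$ equal to $1$ on $L$. Put $T=(t,A)$ and $N=\spn L$, which is closed. Then
$$\overline{A(K\cap L)}=\big\{w\mid(1,w)\in\overline{T(K\cap N)}\big\}$$
is polyhedral. Theorem~\ref{main} yields (a).

Finally, (d) says that $K^*+M^\perp=(K\cap M)^*$ for every closed subspace $M$. Every weak$^*$ closed subspace of $X^*$ has the form $M^\perp$. So $K^*$ satisfies (c) in the space $X^*$ with its weak$^*$ topology. By the part already proved, $K^*$ is the sum of a finitely generated cone and a weak$^*$ closed subspace. The bipolar theorem then gives (a).
\end{proof}

Even for a Banach space $X$, the last step applies Theorem~\ref{main} in a space that is not metrizable.

\medskip
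We conclude by identifying the points at which the Lagrange multiplier rule for affine constraints needs no qualification condition. Let $N(\bar x;C)=\{x^*\in X^*\mid\langle x^*,x-\bar x\rangle\le0\text{ for all }x\in C\}$ denote the normal cone of convex analysis.

\begin{Corollary}
Let $C\subset X$ be convex and let $\bar x\in C$. The equality
$$N\big(\bar x;C\cap(\bar x+M)\big)=N(\bar x;C)+M^\perp$$
holds for every closed linear subspace $M\subset\overline{\spn}(C-\bar x)$ if and only if $\cone(C-\bar x)$ is generalized polyhedral convex.
\end{Corollary}

\begin{proof}
Put $K=\cone(C-\bar x)$. By the Hahn--Banach theorem, the stated equalities are equivalent to property (d) of Theorem~\ref{LP} for $K$. This property forces $K$ to be closed. Indeed, if $d\in\overline K\setminus K$, then the functional $\lambda d\mapsto-\lambda$ is nonnegative on $K\cap\R d$ and has no extension in $K^*$. The assertion now follows from Theorem~\ref{LP}.
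\end{proof}

\end{document}
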